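# A Short Convergence Proof for the Preconditioned Simultaneous Displacement Method for Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Huang proved that the preconditioned simultaneous displacement method converges for linear complementarity problems when $\sigma_J<1$, $0\le\omega\le\tau$ and $0<\tau<2/(1+\sigma_J)$. Here $\omega,\tau$ are the parameters of the method, and $\sigma_J$ is a constant determined by the system matrix. We give a short proof under the same conditions. Once a step is written as two sweeps, one scalar inequality shows that it is a contraction. Existence and uniqueness of the solution and a rate of convergence follow together.

**Keywords:** Linear complementarity problem, PSD method, contraction, weighted maximum norm.

## 1. Introduction

Let $A=(a_{ij})\in R^{n\times n}$ and $b\in R^n$. The linear complementarity problem LCP$(A,b)$ asks for $x\in R^n$ with

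$$x\ge0,\qquad Ax+b\ge0,\qquad x^T(Ax+b)=0. \tag{1}$$

Its applications and the splitting methods for solving it are treated in [3].

The preconditioned simultaneous displacement (PSD) method was introduced for linear systems by Evans and Missirlis [4]. Liu and Huang [5] adapted it to (1) and proved the convergence theorem stated in Section 4. Theirs is the only earlier proof of that theorem known to us. It takes the solution from an existence theorem for H-matrices, and bounds two triangular inverses by means of comparison matrices to obtain a nonnegative matrix majorizing the error propagation. It then estimates the spectral radius of this majorant through a Perron vector of an irreducible perturbation. The last step could be delegated to a theorem on splittings, in the manner of Alefeld and Varga's analysis of symmetric SOR [1], but the majorant and the existence theorem would still be needed. A recent analysis of projected SOR [7] also proceeds through a majorant.

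In this paper we dispense with the majorant. The obstacle to a direct norm estimate is a product of triangular matrices that occurs on both sides of the PSD equation. A half-step vector cancels this product, and we then bound the half step and the full step together. The only results quoted in the proof are the convergence of the Neumann series and Banach's fixed-point theorem.

The devices involved are classical. Half steps belong to the PSD method from its origin [4], and the reuse of a forward-sweep term in the backward sweep is familiar from symmetric SOR [6]. The final estimate adapts the row-sum argument for the Gauss–Seidel method. Weighted maximum norms are standard in the study of such iterations [2, 8], and the weight used below also appears in [7, Lemma 5.2]. Our contribution is to combine these devices into a direct proof of the theorem of [5].

Section 2 fixes the notation and the norm. Section 3 recalls the method and derives the two sweeps, and Section 4 proves convergence.

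## 2. Preliminaries

Absolute values, inequalities and minima of vectors and matrices are taken entrywise. We write $\rho(\cdot)$ for the spectral radius and $e=(1,\dots,1)^T$. Let

$$A=D-L-U,$$

where $D$ is diagonal, $L$ is strictly lower triangular and $U$ is strictly upper triangular. As in [5], $I+D$ is assumed nonsingular throughout. Put

$$P=(I+D)^{-1},\qquad J=P(L+U),\qquad \rho_J=\rho(|J|),$$

$$\mu=\max_{1\le i\le n}\frac{|1-a_{ii}|}{|1+a_{ii}|},\qquad \sigma_J=2\rho_J+\mu .$$

**Lemma.** *For each $r>\rho_J$ there is a vector $v>0$ such that the norm $\|u\|=\max_i|u_i|/v_i$ satisfies*

$$\|PLu+PUw\|\le r\max(\|u\|,\|w\|)\qquad\text{for all }u,w\in R^n. \tag{2}$$

*In particular, $\|Ju\|\le r\|u\|$.*

**Proof.** Since $\rho(|J|/r)<1$, the series $v=\sum_{k\ge0}(|J|/r)^ke$ converges. We have $v\ge e$ and $|J|v=r(v-e)\le rv$. The matrices $PL$ and $PU$ have disjoint supports, so $|PL|+|PU|=|J|$. Hence

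$$|PLu+PUw|\le\max(\|u\|,\|w\|)\,|J|v\le r\max(\|u\|,\|w\|)\,v. \qquad\square$$

## 3. The preconditioned simultaneous displacement method for LCP$(A,b)$

For real parameters $\omega$ and $\tau\ne0$, set

$$E=\omega PL,\qquad F=\omega PU,\qquad h(x)=P\big(|(I-A)x-b|-b\big),$$

$$M=(I-E)(I-F),\qquad N=(1-\tau)I+(\tau-\omega)J+EF .$$

The matrix $M$ is nonsingular because its factors are unit triangular.

**PSD method** [5]. Starting from $x^0\in R^n$, compute

$$x^{k+1}=T(x^k),\qquad\text{where}\quad T(x)=M^{-1}\big(Nx+\tau h(x)\big). \tag{3}$$

If $x^{k+1}=x^k$, the method stops, and we regard the sequence as constant from then on.

Since $E+F=\omega J$, we have $M-N=\tau(I-J)=\tau P(I+A)$. The identity $2\min(u,w)=u+w-|u-w|$ therefore gives

$$M\big(x-T(x)\big)=2\tau P\min(x,Ax+b). \tag{4}$$

Conditions (1) say exactly that $\min(x,Ax+b)=0$. Thus the fixed points of $T$ are precisely the solutions of LCP$(A,b)$.

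We now remove the product $EF$. Put

$$G(x)=(1-\tau)x+(\tau-\omega)Jx+\tau h(x),$$

so that $z=T(x)$ satisfies $(I-E)(I-F)z=EFx+G(x)$. Define the half step $y=(I-F)z+Fx$. Then

$$(I-E)y=EFx+G(x)+(I-E)Fx=Fx+G(x).$$

Together with $z=y-Fx+Fz$, this gives a forward and a backward sweep:

$$\begin{aligned} y&=Ey+Fx+G(x),\\ z&=Ey+Fz+G(x). \end{aligned} \tag{5}$$

## 4. Convergence

The following statement contains the theorem of [5] and adds an error bound.

**Theorem.** *Suppose that*

$$\sigma_J<1,\qquad 0\le\omega\le\tau,\qquad 0<\tau<\frac{2}{1+\sigma_J}.$$

*Then LCP$(A,b)$ has exactly one solution $x^*$, and the PSD iterates converge to $x^*$ from every $x^0\in R^n$. Moreover, $q_0:=|1-\tau|+\tau\sigma_J<1$, and for each $q\in(q_0,1)$ there is a weighted maximum norm in which*

$$\|x^k-x^*\|\le q^k\|x^0-x^*\|,\qquad k=0,1,2,\dots$$

**Proof.** The hypotheses give

$$q_0=\max\{1-\tau(1-\sigma_J),\ \tau(1+\sigma_J)-1\}<1 .$$

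Fix $q\in(q_0,1)$, define $r>\rho_J$ by $q=|1-\tau|+\tau(2r+\mu)$, and take the norm of the Lemma.

Let $x,x'\in R^n$ and $d=\|x-x'\|$. Since $P$ is diagonal, the reverse triangle inequality gives $|h(x)-h(x')|\le|P(I-A)(x-x')|$. Here $P(I-A)=P(I-D)+J$, and $P(I-D)$ is diagonal with entries of modulus at most $\mu$. Hence $\|h(x)-h(x')\|\le(\mu+r)d$, and

$$\|G(x)-G(x')\|\le\big[\,|1-\tau|+(\tau-\omega)r+\tau(\mu+r)\,\big]d=(q-\omega r)d. \tag{6}$$

The bracket is nonnegative, so $q-\omega r\ge0$.

Let $y,z$ and $y',z'$ be the vectors in (5) belonging to $x$ and $x'$, and put

$$m=\max(\|y-y'\|,\|z-z'\|).$$

Subtract the equations (5) for $x'$ from those for $x$. Applying (2) and (6) to each of the two differences, we obtain

$$m\le\omega r\max(m,d)+(q-\omega r)d\le q\max(m,d). \tag{7}$$

As $q<1$, this excludes $m>d$. Therefore $m\le qd$, and in particular

$$\|T(x)-T(x')\|\le q\|x-x'\|.$$

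By Banach's fixed-point theorem, $T$ has a unique fixed point $x^*$, and $\|x^k-x^*\|\le q^k\|x^0-x^*\|$. By (4), $x^*$ is the unique solution of LCP$(A,b)$. $\square$

**Remark 1.** In [5], $A$ is also assumed to be an H-matrix with positive diagonal. The proof above does not use this assumption, which in fact follows from $\sigma_J<1$. Indeed, $\mu<1$ forces $a_{ii}>0$. Choosing $r>\rho_J$ with $2r<1-\mu$, we get $r<a_{ii}/(1+a_{ii})$ for every $i$. The vector $v$ of the Lemma then satisfies $|L+U|v\le r(I+D)v<Dv$, which is the usual diagonal dominance criterion for an H-matrix.

**Remark 2.** The Theorem bounds the asymptotic convergence factor by $q_0$. This bound is attained for $A=I$, where $\sigma_J=0$ and $x^{k+1}-x^*=(1-\tau)(x^k-x^*)$. The same example with $\tau\ne1$ shows that the closing estimate of [5], which bounds the spectral radius of the majorant by a small perturbation of $\sigma_J$, needs to include the dependence on $\tau$. The statement of their theorem is unaffected.
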